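# Logarithmically Many Dense Layers Suffice: Jumping Connections and the Limits of Layer-wise Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph sparsification lowers the cost of Graph Convolutional Networks (GCNs), but its guaranteed error is proportional to the distortion of the sparse graph, so higher accuracy calls for denser graphs. This paper shows that jumping connections remove this obstacle at every depth. For any undirected graph on $N$ nodes and any Lipschitz GCN, we construct a network with the same weights in which only $O(\log(1/\varepsilon))$ layers use the full graph. All other layers share one graph with $\widetilde O(N)$ edges. The error is $\varepsilon$ relative to the usual norm bound on the network, for all weights and features at once. Without jumping connections, a norm-bounded simulation of depth $L$ can require $\Omega(L)$ dense layers. The rate is optimal: at high accuracy, evaluating networks of total width $w$ in $p$ passes over the edges takes $N\min\{N,\,w+\varepsilon^{-2/p}\}$ bits, up to factors polynomial in $p$ and $\log N$. Finally, for smooth activations and a graph with $E$ edges, training reaches a stationary point of the full-graph risk with an amortized $\widetilde O(\sqrt{NE})$ edges per layer and step.

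## 1 Introduction

GCNs (Kipf & Welling, 2017) learn from graph-structured data by alternating neighborhood aggregation with nonlinear maps. Deep versions rely on jumping connections, which pass a hidden state directly to later layers (Xu et al., 2018). Each aggregation reads every edge, so a network of depth $L$ scans the graph $L$ times in sequence. On large graphs this cost is usually reduced by sampling or pruning edges.

Sun, Li and Wang (2025) studied how these two devices interact. For two hidden layers and one jumping connection, their bounds tolerate more pruning in the second layer than in the first. Their benchmark is the best target defined on a pruned *effective* matrix $A^*$, rather than on the true matrix $A$. The matrices of both layers must approach $A^*$ as the target error decreases. They leave open the cumulative effect of sparsification in deep networks.

This paper addresses the question behind that analysis. *To match a deep GCN on the true graph, how many layers have to be dense, and do jumping connections change the answer?* The major results are the following.

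(1) With jumping connections, $r$ dense layers and one sparse graph with $\widetilde O(N/q^2)$ edges give relative error $q^{r+1}$. The bound does not depend on the depth, the width, or the jumping pattern of the original network.

(2) Without jumping connections, and with bounded weight norms, either $\Omega(L)$ layers are dense or the remaining layers take $\Omega(N\min\{N,\varepsilon^{-2}\})$ bits to describe. Retraining does not help.

(3) The exponent in (1) is optimal among all algorithms that scan the edges. With $p$ passes, about $N\varepsilon^{-2/p}$ bits are necessary even for a linear GCN of width one.

(4) In training, jumping connections between iterations reduce the amortized number of edges per layer from $E$ to $\widetilde O(\sqrt{NE})$, with no error floor.

### 1.1 Related works

**Theory of sparsified GCNs.** Li et al. (2022) introduced the effective adjacency matrix used by Sun et al. (2025). Krishnagopal (2026) shows that a spectral sparsifier of accuracy $\delta$ changes representations and finite training trajectories by $O(\delta)$, with depth-dependent constants. Such a bound needs order $N/\varepsilon^2$ edges in each layer to certify error $\varepsilon$.

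**Historical embeddings and variance reduction.** Our correction formula is the control variate of Chen, Zhu and Song (2018), with a fixed sparsifier in place of random neighbors. They prove that it becomes exact after $L$ epochs with frozen weights. Fey et al. (2021) and Vatter et al. (2025) also reuse old embeddings. What is new here is geometric convergence at a rate independent of $L$, together with the lower bounds. Square-root savings from recursive estimators originate in stochastic optimization (Fang et al., 2018; Zhang & Xiao, 2021), and Cong et al. (2021) apply such estimators to GCNs.

**Preconditioning.** The iteration is a form of defect correction (Stetter, 1978), related to parareal (Lions et al., 2001). For linear random walks, Ahmadinejad et al. (2020) and L. Chen et al. (2023) reduce error by Richardson iteration. Ahmadinejad et al. (2023) introduced the approximation notion used below and showed that its error does not accumulate in matrix products. We carry this principle over to nonlinear networks with arbitrary jumps.

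**Streaming lower bounds.** Pointer chasing (Nisan & Wigderson, 1993) gives space bounds of the form $N^{1+\Omega(1/p)}$ for distance problems (Feigenbaum et al., 2008; Guruswami & Onak, 2013). We chase a real vector instead of a pointer, which yields the sharp exponent of $\varepsilon$ all the way to quadratic space. The use of robustly independent vectors is inspired by Marsden et al. (2022). The packing step in result (2) is in the spirit of Carlson et al. (2019).

## 2 Deep GCNs with Layer-wise Sparsification: Main Components

### 2.1 GCN setup

Let $M$ be the adjacency matrix of an undirected graph on $N$ nodes, with a self-loop at each node. Let $D=\operatorname{diag}(d_n)$ hold its row sums, and let $E$ count its nonzero entries. The matrix $A=D^{-1/2}MD^{-1/2}$ is symmetric, and $\|A\|_2\le1$. Graphs are unweighted except in Theorem 3.3. We write $\|\cdot\|$ for the Frobenius norm and $c,C$ for positive absolute constants.

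A **jumping network** maps features $H_0=X$ to states $H_l\in\mathbb R^{m_l\times N}$ by
$$H_l=\Phi_l(H_0,\dots,H_{l-1};Z_0,\dots,Z_{l-1}),\qquad Z_j=H_jA,\qquad l=1,\dots,L. \tag{1}$$
The maps $\Phi_l$ are arbitrary, subject to
$$\|\Phi_l(H;Z)-\Phi_l(H';Z')\|\le\sum_{j<l}\big(a_{lj}\|H_j-H_j'\|+b_{lj}\|Z_j-Z_j'\|\big).$$
Put $\Lambda_0=1$ and $\Lambda_l=\sum_{j<l}(a_{lj}+b_{lj})\Lambda_j$, and assume that these numbers are positive. The **gain** is $\Lambda=\Lambda_L$, and the **total width** is $w=\sum_{l=0}^L m_l$. The network is **centered** if $\Phi_l(0;0)=0$ for all $l$. State $j$ is *aggregated* if some $b_{lj}>0$. A state that is not aggregated may be any Euclidean vector.

For a plain ReLU GCN, $\Lambda$ is the product of the spectral norms of the weights. The architecture of Sun et al. (2025) is a centered network with $L=2$. A deep example is
$$H_l=\sum_{j<l}c_{lj}H_j+\alpha_l\,\sigma(W_lH_{l-1}A),\qquad c_{lj},\alpha_l\ge0,\quad \alpha_l+\sum_j c_{lj}\le1. \tag{2}$$
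If $\|W_l\|_2\le1$ and $\sigma$ is 1-Lipschitz, then $\Lambda\le1$ at every depth.

### 2.2 Sparse graphs and dense layers

Define the energy of a signal $Y$ by $|Y|_A^2=\|Y\|^2-\|YA\|^2$. Following Ahmadinejad et al. (2023), call $S$ a **$\delta$-approximation** of $A$ if
$$|\langle Y(S-A),Y'\rangle|\le\delta\,|Y|_A\,|Y'|_A \tag{3}$$
for all row vectors $Y,Y'$. By Cauchy–Schwarz, (3) then holds for matrices as well.

**Lemma 2.1** (Batson et al., 2012; Lau et al., 2024). *Let $\gamma=\min\{1,1+\lambda_{\min}(A)\}$ and $\kappa=\min\{\gamma^{-2},\log^5N\}$. For every $\delta\in(0,1)$, a $\delta$-approximation with $O(\kappa N/\delta^2)$ nonzero entries, supported on the graph, can be found in polynomial time.*

Thus $\kappa$ is always polylogarithmic, and it is constant when the spectrum stays away from $-1$.

A **dense layer** is one product $Y\mapsto YA$, and its width is the number of rows of $Y$. It takes one scan of the edges, whatever its width.

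## 3 Main Algorithm and Theoretical Results

### 3.1 Informal key theoretical findings

1. **Sparsification errors can be repaired in all layers at once.** Jumping connections collect every hidden state into one dense layer. Further jumps feed the result into a new sparse evaluation of the network.

2. **Smoothing prevents accumulation.** By (3), the error made on a signal is controlled by its energy. That energy is exactly the squared norm that aggregation removes, so its sum over the layers telescopes.

3. **The effective adjacency matrix can be $A$ itself.** The quality of the sparse graph determines the speed of convergence, but not the limit.

### 3.2 Graph sparsification strategy

**Algorithm 1: Sparse sweeps with jumping corrections**

*Input:* network (1), features $X$, a sparse matrix $S$, and correction matrices $A_0,\dots,A_{r-1}$ (by default all equal to $A$).

Set $H^{(-1)}_j=0$ and $C^{(0)}_j=0$ for all $j$. For $k=0,\dots,r$:

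1. *Sparse sweep.* Set $H_0^{(k)}=X$ and compute $H_1^{(k)},\dots,H_L^{(k)}$ by (1), with $Z_j$ replaced by
$$Z_j^{(k)}=C_j^{(k)}+\big(H_j^{(k)}-H_j^{(k-1)}\big)S .$$
2. *Correction layer.* If $k<r$, compute for all aggregated $j$, in one stacked product,
$$C_j^{(k+1)}=C_j^{(k)}+\big(H_j^{(k)}-H_j^{(k-1)}\big)A_k .$$

*Output:* $H_L^{(r)}$.

The result is a feed-forward GCN with jumping connections and no new weights. It has $(r+1)L$ sparse layers and $r$ correction layers of width at most $w$.

### 3.3 Accuracy at arbitrary depth

Let $B=\|X\|$ for a centered network. Otherwise let $B^2=\sum_j\|H_j\|^2/\Lambda_j^2$, summed over the aggregated states.

**Theorem 3.1.** *Let $0<q\le1/4$ and $r\ge0$, and let $S$ be a $(q/10)$-approximation of $A$. Let each $A_k$ be $A$, or more generally a $\delta_k$-approximation with $\delta_k=q^{r+1-k}2^{-k}/20$. Then, for every jumping network and every input,*
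$$\big\|H_L^{(r)}-H_L\big\|\le q^{\,r+1}\Lambda B .$$

With $q=1/4$, relative error $\varepsilon$ needs at most $\log_4(1/\varepsilon)$ dense layers, and every other layer has $O(\kappa N)$ edges. The graphs do not depend on the weights, so the bound also holds for trained weights. For a centered network with unit-norm features, the root-mean-square prediction error over all nodes is therefore within $\varepsilon\Lambda$ of that of the full-graph model.

The general choice of $A_k$ gives a layer-wise schedule. With $\varepsilon=q^{r+1}$, correction layer $k$ needs only $O(\kappa N\varepsilon^{-2}4^{-k})$ edges. The correction layers can thus be pruned geometrically with depth. This is a form, valid at every depth, of the guideline proposed by Sun et al. (2025).

Stacking the layers also makes fast matrix multiplication applicable.

**Corollary 3.2.** *A GCN (2) with $w\le N^{0.32}$ can be evaluated within $\varepsilon\Lambda B$, with high probability, in $N^{2+o(1)}\log(2/\varepsilon)$ arithmetic operations and evaluations of $\sigma$.*

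On a dense graph, layer-by-layer evaluation takes $\Omega(LN^2)$ operations.

### 3.4 Necessity of jumping connections and optimality

A **jump-free network** has the form $Y_0=\phi_0(X)$, $Y_i=\phi_i(Y_{i-1}M_i)$. Its depth and width are arbitrary, and each $\phi_i$ is Lipschitz with $\phi_i(0)=0$. In $r$ layers $M_i=A$, and the other matrices $M_i$ are arbitrary. Let $\Lambda'$ be the product of the Lipschitz constants of the $\phi_i$ and the spectral norms of those other matrices. A *description* of the network specifies everything except $A$.

**Theorem 3.3.** *For $L\ge1$, $N\ge C$ and $0<\varepsilon\le c$, there is a family of $N$-node graphs with weighted self-loops and $\gamma=1$ that has the following property. Suppose that each graph is assigned an $s$-bit description of a jump-free network with $r\Lambda'\le L/4$, whose output is within $\varepsilon\|X\|$ of $XA^L$ for all $X\in\mathbb R^{1\times N}$. Then*
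$$s\ge cN\min\{N,\varepsilon^{-2}\}.$$

For example, take $\varepsilon=N^{-1/2}$ and $\Lambda'=O(1)$. A jump-free network needs $\Omega(L)$ dense layers or $\Omega(N^2)$ bits. On the same graphs, Algorithm 1 uses $O(\log N)$ dense layers and one graph with $O(N)$ edges.

We next compare Algorithm 1 with arbitrary algorithms. A *$p$-pass algorithm* knows the network and $X$, and scans the edges $p$ times in an adversarial order. It keeps $s$ bits between consecutive edges and answers from its final memory. Computation and randomness are free. Let $s^*(N,w,p,\varepsilon)$ be the least $s$ that achieves error $\varepsilon\Lambda\|X\|$ with probability $2/3$, for every centered network of total width at most $w$, every $X$, and every graph.

**Theorem 3.4.** *Let $N\ge C$, $0<\varepsilon<1$, $p\ge1$, $w\ge p+2$, and $\Gamma=\min\{N,\varepsilon^{-2/p}\}$.*

1. *$s^*\le N\min\{N,\;pw+\varepsilon^{-2/p}\}\,(\log N)^{O(1)}$.*
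2. *If $\Gamma\ge Cp^5$, then $s^*\ge cN\Gamma/p^7$. This holds already for the width-one network $X\mapsto XA^{p+1}$.*
3. *If $\varepsilon\le N^{-4}$, then $s^*\ge cN\min\{N,w\}/p$.*

*Hence, whenever $\varepsilon\le N^{-4}$ or $\Gamma\ge\max\{w,Cp^5\}$,*
$$s^*=N\min\{N,\;w+\varepsilon^{-2/p}\}$$
*up to factors polynomial in $p$ and $\log N$.*

A scheme that selects its sparse graphs in one pass and then uses $r$ dense layers is an $(r+1)$-pass algorithm. Part 2 shows that it needs about $\varepsilon^{-2/(r+1)}$ bits per node. This matches the average degree $\kappa/q^2$ in Theorem 3.1.

### 3.5 Training without an error floor

Consider (2) with common width $m$ and parameters $\theta=(W_l)_l$ in $\Theta=\{\|W_l\|_2\le1\text{ for all }l\}$. Assume that $\sigma(0)=0$, that $|\sigma'|\le1$, and that $\sigma'$ is 1-Lipschitz. Features and labels have norm at most one at each node. For a labeled set $\Omega$, the full-graph risk is
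$$f(\theta)=\frac1{2N}\sum_{n\in\Omega}\|H_L(n)-y_n\|^2 .$$
Let $\nu=(d_{\max}/d_{\min})^{1/2}$. Lemma E.1 shows that backpropagation is itself a jumping network, with input $\theta$, output $\nabla f(\theta)$, and gain $\beta=16\nu^3L^3$. In particular, $f$ is $\beta$-smooth on $\Theta$. Call $\theta$ *$\varepsilon$-stationary* if $\beta\|\operatorname{Proj}_\Theta(\theta-\nabla f(\theta)/\beta)-\theta\|\le\varepsilon$.

**Algorithm 2: Training with jumps between iterations**

Let $2^J$ be the largest power of two not exceeding $\max\{1,\sqrt{E/(\kappa N)}\}$. For $0\le i<J$, let $S_i$ be an approximation of accuracy $2^{-i-(J-i)/4}/60$. Put $\zeta=\varepsilon/(6\beta)$ and choose $\theta_0\in\Theta$. For $t=0,1,\dots$:

1. Run backpropagation at $\theta_t$, obtaining states $H_j^t$ and output $g_t$. If $2^J$ divides $t$, use $Z_j^t=H_j^tA$. Otherwise let $2^i$ be the largest power of two dividing $t$, and use
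$$Z_j^t=Z_j^{t-2^i}+\big(H_j^t-H_j^{t-2^i}\big)S_i .$$
2. Put $\Delta_t=\operatorname{Proj}_\Theta(\theta_t-g_t/\beta)-\theta_t$. If $\beta\|\Delta_t\|\le\varepsilon/2$, return $\theta_t$. Otherwise set $\theta_{t+1}=\theta_t+\zeta\Delta_t/\|\Delta_t\|$.

**Theorem 3.5.** *Let $0<\varepsilon<1$.*

1. *At any $\theta\in\Theta$, Algorithm 1 computes $\nabla f(\theta)$ within $\varepsilon$ using $O(\log(2\nu L/\varepsilon))$ dense layers and one graph with $O(\kappa N)$ edges.*
2. *Algorithm 2 returns an $\varepsilon$-stationary point of $f$ after $T\le24\beta f(\theta_0)/\varepsilon^2$ updates. Each of the at most $2L$ aggregations in backpropagation processes $O(E+T\sqrt{\kappa NE})$ edges over the whole run.*

Up to a constant, this iteration bound is the standard one for full-graph gradient descent with smoothness constant $\beta$. That method processes $TE$ edges per aggregation. Algorithm 2 increases neither depth nor width, so its saving is in arithmetic and needs no fast matrix multiplication.

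### 3.6 Proof overview

All upper bounds rest on one energy inequality (Lemma B.1). We weight each layer by the probability that a random backward path through the jumping pattern aggregates there. With these weights the squared errors telescope, and each sweep contracts the total energy of the error.

Theorem 3.3 compares sensitivities. The target responds to a change of $A$ about $L$ times, while a jump-free network responds only $r$ times. The difference has to be stored in the description.

For Theorem 3.4, we encode a product of random sign matrices in a layered graph. Each factor shrinks the signal by the square root of the degree. An algorithm with little memory can follow only one factor per pass.

## 4 Conclusion and Future Work

Jumping connections reduce the number of dense layers needed by a deep GCN from linear in the depth to logarithmic in the inverse accuracy. The resulting trade-off between passes, memory and accuracy has the optimal exponent.

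The results have several limits. Errors are relative to the gain, so a fixed absolute accuracy costs $O(\log\Lambda)$ further dense layers. The correction layers of Algorithm 1 are wide, so it saves scans of the graph but saves arithmetic only through fast matrix multiplication. Theorem 3.3 assumes a bound on $r\Lambda'$. Theorem 3.5 needs smooth activations and gives stationarity rather than global optimality, while the inference results include ReLU. No experiments are reported. Extensions to attention and to general directed graphs remain open.

## References

- A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, S. Vadhan. High-precision estimation of random walks in small space. FOCS, 2020.
- A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS, 2023.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
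- C. Carlson, A. Kolla, N. Srivastava, L. Trevisan. Optimal lower bounds for sketching graph cuts. SODA, 2019.
- J. Chen, J. Zhu, L. Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018.
- L. Chen, W. Hoza, X. Lyu, A. Tal, H. Wu. Weighted pseudorandom generators via inverse analysis of random walks and shortcutting. FOCS, 2023.
- W. Cong, M. Ramezani, M. Mahdavi. On the importance of sampling in training GCNs: Tighter analysis and variance reduction. arXiv, 2021.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, J. Zhang. Graph distances in the data-stream model. SIAM J. Comput., 2008.
- M. Fey, J. Lenssen, F. Weichert, J. Leskovec. GNNAutoScale: Scalable and expressive graph neural networks via historical embeddings. ICML, 2021.
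- V. Guruswami, K. Onak. Superlinear lower bounds for multipass graph processing. CCC, 2013.
- B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.
- T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
- S. Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.
- L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.
- H. Li, M. Wang, S. Liu, P.-Y. Chen, J. Xiong. Generalization guarantee of training graph convolutional networks with graph topology sampling. ICML, 2022.
- J.-L. Lions, Y. Maday, G. Turinici. Résolution d'EDP par un schéma en temps « pararéel ». C. R. Acad. Sci. Paris, 2001.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
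- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.
- H. Stetter. The defect correction principle and discretization methods. Numer. Math., 1978.
- J. Sun, H. Li, M. Wang. Theoretical learning performance of graph neural networks: The impact of jumping connections and layer-wise sparsification. TMLR, 2025.
- V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. New bounds for matrix multiplication: From alpha to omega. SODA, 2024.
- J. Vatter et al. WaveGAS: Waveform relaxation for scaling graph neural networks. arXiv:2502.19986, 2025.
- K. Xu et al. Representation learning on graphs with jumping knowledge networks. ICML, 2018.

## A Preliminaries

**Sparsifiers.** For a symmetric nonnegative matrix $M$, put
$$\mathcal Q_M(x)=\min_y\sum_{u,v}M_{uv}(x_u-y_v)^2=x^\top(D-MD^+M)x .$$
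Say that $M'$ *approximates $M$ with error $\delta$* if $|x^\top(M-M')y|\le\delta\sqrt{\mathcal Q_M(x)\mathcal Q_M(y)}$ for all $x,y$. After scaling by $D^{-1/2}$, this is (3).

Theorem 1.4 of Lau et al. (2024) gives, for every $0/1$ matrix $M$, such an $M'$ in polynomial time. It is a nonnegatively reweighted subgraph with $O(N\delta^{-2}\log^5N)$ entries. Averaging with its transpose makes it symmetric. Ahmadinejad et al. (2023) give a randomized nearly linear-time construction with a larger power of $\log N$.

For any weighted graph, Batson et al. (2012) give a reweighted subgraph with $O(N/(\gamma\delta)^2)$ edges whose Laplacian $\mathcal L'$ is within a factor $1\pm\gamma\delta$ of $D-M$. Then $S=I-D^{-1/2}\mathcal L'D^{-1/2}$ satisfies
$$\pm(S-A)\preceq\gamma\delta(I-A)\preceq\delta(I-A^2),$$
which implies (3). This proves Lemma 2.1, and shows that $\kappa=\gamma^{-2}$ is also valid for weighted graphs.

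**Probability.** Let $z$ be a uniform sign vector and $\Pi$ an orthogonal projection of rank $k$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives an absolute $c_0>0$ with
$$\Pr\big(\|\Pi z\|^2\le k/2\big)\le2e^{-c_0k}. \tag{4}$$
We also use the entropy inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu)+\ln\mathbb E_{\rm unif}\,e^F$, where $\mathrm{KL}(\mu)$ is the divergence from the uniform law.

**Signed graphs.** A *level* of size $n$ consists of $2n$ nodes $(i,\tau)$, with $i\in[n]$ and $\tau=\pm1$. To *join* two levels by a sign matrix $W$ is to connect $(a,\tau')$ in the first to $(i,\tau)$ in the second exactly when $\tau\tau'=W_{ia}$. The degrees do not depend on $W$. If the first level carries the signal $\tau'v_a$, then the sum over the neighbors of $(i,\tau)$ in that level is $\tau(Wv)_i$.

## B Theorem 3.1 Proof Details

### B.1 The energy inequality

Put $\bar a_{lj}=a_{lj}\Lambda_j/\Lambda_l$ and $\bar b_{lj}=b_{lj}\Lambda_j/\Lambda_l$. The sums $\bar a_{lj}+\bar b_{lj}$ are the transition probabilities of a chain that descends from $L$ to $0$. Let $\pi_j$ be the probability that it visits $j$. Then $\pi_L=\pi_0=1$, and $\pi_j=\sum_{l>j}\pi_l(\bar a_{lj}+\bar b_{lj})$ for $j<L$. Define
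$$\rho_j=\sum_{l>j}\pi_l\bar b_{lj}\le1,\qquad \|\mathbf Y\|_{\mathcal E}^2=\sum_{j\text{ aggregated}}\rho_j\frac{|Y_j|_A^2}{\Lambda_j^2}.$$
This is a seminorm on tuples $\mathbf Y=(Y_j)_j$.

**Lemma B.1.** *Let $\widetilde{\mathbf H}$ solve (1) from an input $\widetilde H_0$, with $Z_j$ replaced by $\widetilde H_jA+R_j$. Put $e_j=\widetilde H_j-H_j$.*

*(a) If all $R_j=0$, then $\|e_L\|^2/\Lambda^2+\|\mathbf e\|_{\mathcal E}^2\le\|e_0\|^2$.*

*(b) Suppose that $e_0=0$ and $R_j=\sum_iY^i_j(S_i-A)$, where $S_i$ is a $\delta_i$-approximation. If*
$$\Xi:=\sum_i\delta_i\|\mathbf Y^i\|_{\mathcal E}\le\frac{\|\mathbf e\|_{\mathcal E}+3z}{10}, \tag{5}$$
*then $\|\mathbf e\|_{\mathcal E}\le z$ and $\|e_L\|\le\Lambda z$.*

*Proof.* Put $x_j=\|e_j\|^2/\Lambda_j^2$, and define $y_j$ by $\|e_jA+R_j\|^2/\Lambda_j^2=x_j+y_j$. The Lipschitz bound and Jensen's inequality give
$$x_l\le\sum_{j<l}\big[\bar a_{lj}x_j+\bar b_{lj}(x_j+y_j)\big].$$
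Multiply by $\pi_l$ and sum over $l=1,\dots,L$. The terms $\pi_jx_j$ with $0<j<L$ cancel, leaving
$$x_L\le x_0+\sum_j\rho_jy_j. \tag{6}$$
If $R_j=0$, then $y_j=-|e_j|_A^2/\Lambda_j^2$. This proves (a).

For (b), put $\xi_j=\sum_i\delta_i|Y_j^i|_A$. By (3), $|\langle R_j,Y\rangle|\le\xi_j|Y|_A$ for every $Y$. Since $|Y|_A\le\|Y\|$, this gives $\|R_j\|\le\xi_j$. Also $|e_jA|_A\le|e_j|_A$, because $A^2(I-A^2)\preceq I-A^2$. Therefore
$$\Lambda_j^2y_j\le-|e_j|_A^2+2\xi_j|e_j|_A+\xi_j^2\le-\tfrac12|e_j|_A^2+3\xi_j^2 .$$
Minkowski's inequality gives $\sum_j\rho_j\xi_j^2/\Lambda_j^2\le\Xi^2$. Hence (6) yields
$$\|e_L\|^2/\Lambda^2+\tfrac12\|\mathbf e\|_{\mathcal E}^2\le3\Xi^2 .$$
So $\|\mathbf e\|_{\mathcal E}\le\sqrt6\,\Xi\le(\|\mathbf e\|_{\mathcal E}+3z)/4$, which gives $\|\mathbf e\|_{\mathcal E}\le z$. Then $\Xi\le0.4z$, and $\|e_L\|\le\sqrt3\,\Lambda\Xi\le\Lambda z$. ∎

### B.2 Proof of Theorem 3.1

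First, $\|\mathbf H\|_{\mathcal E}\le B$. For a centered network, this is Lemma B.1(a) with $\widetilde{\mathbf H}=0$. Otherwise it follows from $\rho_j\le1$.

Let $u_k=\|\mathbf H^{(k)}-\mathbf H\|_{\mathcal E}$, so that $u_{-1}\le B$. We prove $u_k\le q^{k+1}B$ for $k\le r$ by induction. Put $\mathbf Y^i=\mathbf H^{(i)}-\mathbf H^{(i-1)}$. Since $\mathbf H^{(k)}=\sum_{i=0}^k\mathbf Y^i$,
$$Z_j^{(k)}-H_j^{(k)}A=Y_j^k(S-A)+\sum_{i<k}Y_j^i(A_i-A).$$
By the induction hypothesis, $\|\mathbf Y^i\|_{\mathcal E}\le2q^iB$ for $i<k$, and $\|\mathbf Y^k\|_{\mathcal E}\le u_k+q^kB$. Hence
$$\Xi\le\frac q{10}\big(u_k+q^kB\big)+\frac{q^{r+1}B}{10}\sum_{i<k}2^{-i}\le\frac{u_k+3q^{k+1}B}{10}.$$
Lemma B.1(b) gives $u_k\le q^{k+1}B$ and $\|H_L^{(k)}-H_L\|\le q^{k+1}\Lambda B$. ∎

**Proof of Corollary 3.2.** Take $q=1/4$ and use the nearly linear-time sparsifier of Appendix A. A sweep costs $\widetilde O(Nw^2)\le N^{2+o(1)}$. A dense layer multiplies a $w\times N$ matrix by an $N\times N$ matrix. For $w\le N^{0.32}$ this costs $N^{2+o(1)}$ (Vassilevska Williams et al., 2024). ∎

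## C Theorem 3.3 Proof Details

Let $n=\lfloor\min\{N/4,\varepsilon^{-2}/1100\}\rfloor$ and $K=\lfloor N/(4n)\rfloor$. Form $K$ blocks, each consisting of two levels joined by an $n\times n$ sign matrix. Let $P$ be the adjacency matrix divided by $n$, extended by the identity on unused nodes. Put
$$A=(1-\eta)I+\eta P,\qquad\eta=\frac1{4L}.$$
This is the normalized adjacency matrix when self-loops have weight $(4L-1)n$. It is positive semidefinite, so $\gamma=1$.

By Hoeffding's inequality and greedy packing, there are at least $e^{Kn^2/8}$ choices of the signs that pairwise differ in at least a quarter of the positions. These choices form the family. For two distinct members, some block has $\|W-W'\|\ge n$, and hence $\|W-W'\|_2\ge\sqrt n$. Therefore
$$\|P-P'\|_2\ge n^{-1/2}>32\varepsilon. \tag{7}$$

Let $\Delta=A-A'$. We have $A^L-A'^L=\sum_{i+j=L-1}A^i\Delta A'^j$. Both $A$ and $A'$ are contractions within $2\eta$ of $I$. So each summand is within $2\eta L\|\Delta\|_2=\|\Delta\|_2/2$ of $\Delta$, and
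$$\|A^L-A'^L\|_2\ge\tfrac L2\|\Delta\|_2 .$$

Suppose that the two graphs share a description. Replacing $A$ by $A'$ in one dense layer changes the output by at most $\Lambda'\|\Delta\|_2\|X\|$. Doing this in each of the $r$ dense layers gives
$$\tfrac L2\|\Delta\|_2\le2\varepsilon+r\Lambda'\|\Delta\|_2\le2\varepsilon+\tfrac L4\|\Delta\|_2 .$$
Thus $\|P-P'\|_2=4L\|\Delta\|_2\le32\varepsilon$, contradicting (7). All descriptions are therefore distinct, and $s\ge Kn^2/8\ge Nn/64$. ∎

## D Theorem 3.4 Proof Details

### D.1 Upper bound

**Lemma D.1.** *For $N^{-2}\le\delta<1$, the degrees and a $\delta$-approximation of $A$ can be computed in one pass with $N\delta^{-2}(\log N)^{O(1)}$ bits.*

*Proof.* We use the standard merge-and-reduce method, in the notation of Appendix A. Since $\mathcal Q_M(\mathbf 1)=0$, approximation preserves row sums. Three further properties are needed.

*Sums.* We have $\mathcal Q_{M_1+M_2}\ge\mathcal Q_{M_1}+\mathcal Q_{M_2}$. By Cauchy–Schwarz, a sum of approximations with error $\delta$ approximates the sum with error $\delta$.

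*Composition.* Let $M'$ approximate $M$ with error $\delta\le1$, and let $y$ attain $\mathcal Q_M(x)$. Symmetry gives $\mathcal Q_M(y)\le\mathcal Q_M(x)$. Equality of the row sums then gives
$$\mathcal Q_{M'}(x)\le\mathcal Q_M(x)+2x^\top(M-M')y\le3\mathcal Q_M(x).$$
So approximating $M'$ with error $\delta'$ raises the total error by at most $3\delta'$.

*Reduction with finite precision.* Let $M$ have integer entries at most $U$. Sparsify each of its binary digit matrices with error $\delta'/2$, and recombine them. The result $M'$ has $O(N\delta'^{-2}\log^5N\log 2U)$ entries.

Put $V=\lceil4N^3/\delta'\rceil$. By integrality of bipartite flows, the entries of $VM'$ can be rounded up or down with all row and column sums preserved. Divide by $V$ and symmetrize. The resulting change $R$ is supported on $M$, has zero row and column sums, and has entries at most $1/V$ in absolute value.

On each component of the bipartite graph of $M$, the values of $x$ differ by at most $\sqrt{2N\mathcal Q_M(x)}$, by Cauchy–Schwarz along a path. The same holds for $y$. Subtracting constants on each component does not change $x^\top Ry$. Hence $|x^\top Ry|\le(2N^3/V)\sqrt{\mathcal Q_M(x)\mathcal Q_M(y)}$. The rounded matrix thus has error at most $\delta'$, and its entries are multiples of $1/(2V)$.

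Now split the self-loops and edges into at most $N$ batches of size at most $N$. Combine them along a binary tree of height $h=\lceil\log_2N\rceil$, reducing after each sum with $\delta'=\delta/(3h)$. At height $i$ the entries are multiples of $(2V)^{-i}$ and are at most $N$, so they have $O(\log^2N)$ bits. Only $O(h)$ matrices are stored at any time. ∎

**Proof of part 1.** If $pw+\varepsilon^{-2/p}\ge N$, store the graph. Otherwise put $q=\varepsilon^{1/p}$, and compute a $(q/10)$-approximation $S$ in the first pass. Run sweeps $k=0,\dots,p-1$ with
$$Z_j^{(k)}=\widehat H_j^{(k-1)}A+\big(H_j^{(k)}-\widehat H_j^{(k-1)}\big)S,\qquad \widehat H_j^{(-1)}=0 .$$
Here $\widehat H_j^{(k)}D^{-1/2}$ is $H_j^{(k)}D^{-1/2}$ rounded to the nearest multiple of $\varepsilon\Lambda_j\|X\|/(N\sqrt w)$. Between sweeps, one pass computes all products $\widehat H_j^{(k)}A$ exactly, by multiplying integer matrices by $M$.

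Rounding changes the tuple by at most $\varepsilon\|X\|/2$ in $\|\cdot\|_{\mathcal E}$. Suppose that $\|\widehat{\mathbf H}^{(k-1)}-\mathbf H\|_{\mathcal E}\le3q^k\|X\|$, which holds for $k=0$. Then (5) holds with $z=q^{k+1}\|X\|$. Since $\varepsilon\le q^{k+1}$, Lemma B.1(b) gives the same hypothesis for $k+1$. The last sweep has output error at most $q^p\Lambda\|X\|=\varepsilon\Lambda\|X\|$.

The same argument for the network truncated at layer $j$ gives $\|H_j^{(k)}\|\le2\Lambda_j\|X\|$. So each of the $O(Nw)$ stored integers has $O(\log(N/\varepsilon))=O(p\log N)$ bits. ∎

### D.2 One step of vector chasing

Let $n$ be even, and put
$$\vartheta=\frac1{100p^2},\qquad R^2=400p\,(8/\vartheta)^p .$$
Then $\vartheta\ln(2R^2)\le0.14$. The next lemma says that limited knowledge of $W$ helps to locate $Wv$ only when $v$ is close to one subspace.

**Lemma D.2.** *Let $\mu$ be a law on $\{\pm1\}^{n\times n}$ and let $d>0$. There is a subspace $U(\mu,d)\subset\mathbb R^n$ of dimension at most $n/2$ with the following property. If $\|v\|\le Rd$ and $\operatorname{dist}(v,U(\mu,d))\ge d$, then every subspace $V$ of dimension at most $n/2$ satisfies*
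$$\Pr_{W\sim\mu}\Big(\operatorname{dist}(Wv,V)<d\sqrt{\vartheta n/8}\Big)\le\eta(\mu):=\frac{4(\mathrm{KL}(\mu)+n)}{c_0\vartheta n^2}. \tag{8}$$

*Proof.* Call $v$ *bad* if $\|v\|\le Rd$ and (8) fails for some $V$. Greedily choose bad vectors, each at distance at least $d$ from the span of the earlier ones. If the process stops before $t=n/2$ choices, their span is the required subspace.

Otherwise we obtain $v^1,\dots,v^t$ and witnesses $V_1,\dots,V_t$, which we enlarge to dimension $n/2$. Let $\mathcal B_i$ be the event in (8) for $(v^i,V_i)$, so that $\mu(\mathcal B_i)>\eta(\mu)$. We derive a contradiction.

Fix a nonempty $I\subset[t]$ and put $k=|I|n/2$. Define a linear map $\mathcal T:\mathbb R^{n\times n}\to\mathbb R^k$ with coordinates $u^\top Wv^i/d$. Here $i$ runs through $I$ in increasing order, and $u$ runs through an orthonormal basis of $V_i^\perp$.

Each row $u\otimes v^i/d$ has norm at most $R$. Let $r^i$ be the normalized component of $v^i$ orthogonal to $v^1,\dots,v^{i-1}$. The unit vector $u\otimes r^i$ is orthogonal to all earlier rows, and has inner product at least one with the current row. Hence
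$$\det(\mathcal T\mathcal T^\top)\ge1,\qquad\operatorname{tr}(\mathcal T\mathcal T^\top)\le kR^2 .$$
Suppose that exactly $\varphi k$ eigenvalues of $\mathcal T\mathcal T^\top$ are at least $1/2$. Then $\varphi>0$, and the AM–GM inequality gives $1\le(R^2/\varphi)^{\varphi k}2^{-(1-\varphi)k}$. So $\varphi\ln(2R^2)\ge\ln2-1/e>0.3$, and therefore $\varphi\ge\vartheta$.

Let $\Pi$ project onto the corresponding right singular vectors of $\mathcal T$. On $\bigcap_{i\in I}\mathcal B_i$,
$$\|\Pi W\|^2\le2\|\mathcal TW\|^2<|I|\vartheta n/4\le\varphi k/2 .$$
By (4), this intersection has uniform probability at most $2e^{-\lambda|I|}$, where $\lambda=c_0\vartheta n/2$.

Let $F=\sum_i\mathbf 1_{\mathcal B_i}$. Expanding the product gives
$$\mathbb E_{\rm unif}\,e^{\lambda F}=\sum_{I\subset[t]}(e^\lambda-1)^{|I|}\Pr_{\rm unif}\Big(\bigcap_{i\in I}\mathcal B_i\Big)\le2^{t+1}\le e^n .$$
The entropy inequality yields $\mathbb E_\mu F\le(\mathrm{KL}(\mu)+n)/\lambda=t\,\eta(\mu)$, a contradiction. ∎

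### D.3 Proof of part 2

**The instance.** Let $n$ be the largest even integer not exceeding $\vartheta\Gamma/10^5$. By hypothesis, $n/p^3$ is at least a large constant. Take $K=\lfloor N/(2n(p+2))\rfloor$ independent blocks, so that $Kn\ge N/(12p)$. Leave the other nodes isolated.

A block has levels $-1,0,\dots,p$ of size $n$. Draw $v_0\in\{\pm1\}^n$ and $W_1,\dots,W_p\in\{\pm1\}^{n\times n}$ uniformly and independently. Join level $-1$ to level $0$ by $v_0\mathbf 1^\top$, and level $j-1$ to level $j$ by $W_j$. Let $X(i,\tau)=\tau$ on level $-1$, and let $X=0$ elsewhere. Put $v_j=W_jv_{j-1}$.

A walk of length $p+1$ from level $-1$ to level $p$ must advance at every step. The nonzero entries of $A$ between consecutive levels depend only on the levels, and are at least $1/(3n)$. Hence, on the nodes $(i,+1)$ of level $p$,
$$XA^{p+1}=\chi v_p,\qquad\chi\ge\tfrac13(3n)^{-p}. \tag{9}$$

**The protocol.** Player $j\ge1$ holds the matrices $W_j$ of all blocks, and player $0$ holds all the vectors $v_0$. Their edges arrive in the order $p,p-1,\dots,0$. Fix the random coins of the algorithm. The transcript lists the memory state at the end of each player's segment.

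Each message depends only on the previous message and the speaker's input. So, given any prefix of the transcript, the inputs remain independent. A player's conditional law changes only when that player speaks.

For $1\le j\le p$, let $t_j$ be the end of player $j$'s segment in pass $j$. Let $t_{p+1}$ be the end of the last pass. Player $0$ is silent through $t_1$, and player $j$ is silent during $(t_j,t_{j+1}]$.

Let $\mu_j^b$ be the conditional law of $W_j$ in block $b$ at time $t_j$. Given the other inputs, this prefix is determined by the at most $p$ messages of player $j$. Its mutual information with that player's input is therefore at most $ps$. Subadditivity of entropy over the blocks gives
$$\sum_b\mathbb E\,\mathrm{KL}(\mu_j^b)\le ps. \tag{10}$$

**Following the vector.** Fix a block and put $h_j=\frac{\sqrt n}2(\vartheta n/8)^{j/2}$. For $j<p$, let $U_j=U(\mu_{j+1}^b,h_j)$. Let $U_p$ be the span of the algorithm's output on the nodes in (9). Each $U_j$ is determined at time $t_{j+1}$. Define the event
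$$\mathcal F_j=\{\operatorname{dist}(v_j,U_j)<h_j\}.$$

At time $t_1$ the vector $v_0$ is still uniform, so (4) gives $\Pr(\mathcal F_0)\le2e^{-c_0n/2}$. Next, $\mathbb E\|v_j\|^2=n^{j+1}$ and $R^2h_j^2\ge100p\,n^{j+1}$. So, with probability at least $0.99$, we have $\|v_j\|\le Rh_j$ for all $j<p$.

For $j\ge1$, condition on the transcript through $t_{j+1}$ and on all inputs except that of player $j$. This fixes $v_{j-1}$, $U_{j-1}$ and $U_j$, while $W_j$ still has law $\mu_j^b$. Lemma D.2 gives
$$\Pr\big(\mathcal F_j\cap\mathcal F_{j-1}^c\cap\{\|v_{j-1}\|\le Rh_{j-1}\}\big)\le\mathbb E\,\eta(\mu_j^b).$$
Sum over $j$, average over the blocks, and use (10). The expected fraction of blocks in which $\mathcal F_p$ occurs is at most
$$0.01+2e^{-c_0n/2}+\frac{400p^3}{c_0n}+\frac{400p^4s}{c_0Kn^2}.$$
If $s\le cN\Gamma/p^7$ with $c$ small enough, this is at most $0.1$. Then, with probability at least $0.8$, the event $\mathcal F_p$ fails in at least half of the blocks.

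By (9), each such block contributes error at least $\chi h_p$. The total squared error is at least
$$\frac K2\chi^2h_p^2\ge\frac{N}{864p}\Big(\frac{\vartheta}{72n}\Big)^p>N\Big(\frac{\vartheta}{10^5n}\Big)^p\ge N\varepsilon^2\ge\varepsilon^2\|X\|^2 .$$
This holds for every choice of the coins. So on some graph the algorithm fails with probability at least $0.8$. ∎

### D.4 Proof of part 3

Let $K=\min\{w-2,\lfloor N/8\rfloor\}$ and $n=\lfloor N/4\rfloor$. Alice and Bob each have a level of size $K$. They join their levels to a common level of size $n$, by sign matrices $W$ and $W'$ respectively. Let $X$ equal $k$ at Alice's node $(k,+1)$, equal $-k$ at Bob's node $(k,+1)$, and vanish elsewhere. With all operations entrywise, define
$$H_k=\operatorname{sign}(X)\big(1-\big||X|-k\big|\big)_+\quad(1\le k\le K),\qquad H_{K+1}=\frac1K\sum_{k=1}^K|H_kA| .$$
This network is centered, has gain one, and has total width $K+2$.

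At the common node $(i,+1)$, the output is the Hamming distance between the $i$th rows of $W$ and $W'$, divided by $K\sqrt{(n+1)(2K+1)}\le N^2/16$. The allowed error is $\varepsilon\|X\|\le N^{-5/2}$, so all these distances can be recovered exactly.

Together with the numbers of positive entries, the distances determine whether $W$ and $W'$ have a common positive entry. This solves set disjointness on $nK$ elements with $2ps+O(\log N)$ bits of communication. That problem requires $\Omega(nK)$ bits (Kalyanasundaram & Schnitger, 1992), which proves part 3.

The final claim of the theorem follows by combining the three parts. When $\Gamma<Cp^5$, the term $\Gamma$ is absorbed by the factor polynomial in $p$. ∎

## E Theorem 3.5 Proof Details

### E.1 Backpropagation as a jumping network

**Lemma E.1.** *On $\Theta$, the map $\theta\mapsto\nabla f(\theta)$ is computed by a jumping network with gain $\beta=16\nu^3L^3$, at most $2L$ aggregated states of width $m$, and $B\le2\nu\sqrt{2L}$.*

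*Proof.* Put $P_l=W_lH_{l-1}A$. Let $G_L$ have columns $H_L(n)-y_n$ for $n\in\Omega$, and zero columns elsewhere. Backpropagation computes
$$U_l=\sigma'(P_l)\odot G_l,\qquad Q_l=W_l^\top U_l,\qquad G_j=\sum_{l>j}c_{lj}G_l+\alpha_{j+1}Q_{j+1}A,$$
and returns $\nabla_{W_l}f=\alpha_lU_l(H_{l-1}A)^\top/N$.

Give the step $l\to j$ the weight $c_{lj}+\alpha_l\mathbf 1_{j=l-1}$. These weights are substochastic, so the paths between any two indices have total weight at most one. The vector $z_n=(d_n/d_{\min})^{1/2}\in[1,\nu]$ is fixed by the nonnegative matrix $A$. By induction, column $n$ of $H_l$ and of $H_lA$ has norm at most $z_n\le\nu$. Likewise, column $n$ of $G_l$, $U_l$ and $Q_l$ has norm at most $2z_n\le2\nu$.

Inside each product, first project $W_l$ onto the spectral unit ball, and project the columns of $H_{l-1}A$, $G_l$ and $U_l$ onto balls of radii $\nu$, $2\nu$ and $2\nu$. These projections are 1-Lipschitz and leave the exact computation unchanged. Store all node matrices divided by $\sqrt N$.

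A gain can always be enlarged by declaring a further dependence on $\theta$. The product rule therefore allows $\Lambda(H_0)=1$ and $\Lambda(P_l)=\Lambda(H_l)=1+\nu l\le2\nu L$. In the backward pass it gives
$$\Lambda(U_l)\le\Lambda(G_l)+4\nu^2L,\qquad\Lambda(Q_l)=\Lambda(U_l)+2\nu\le\Lambda(G_l)+6\nu^2L .$$
Unrolling along paths gives $\Lambda(G_j)\le2\nu L+6\nu^2L^2$, and hence $\Lambda(U_l)\le12\nu^2L^2$. Each gradient block has gain at most $\nu\Lambda(U_l)+2\nu\Lambda(H_{l-1})\le16\nu^3L^2$. Summing over the $L$ blocks gives $\beta$.

Only states $H_j$ and $Q_l$ are aggregated. Their stored norms are at most $2\nu$ and their gains are at least one, which gives the bound on $B$. ∎

### E.2 Proof of Theorem 3.5

Part 1 follows from Lemma E.1 and Theorem 3.1 with $q=1/4$. We prove part 2.

**Gradient error.** Let $\mathbf H(\theta)$ be the exact states of the backpropagation network. Lemma B.1(a) gives
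$$\|\mathbf H(\theta)-\mathbf H(\theta')\|_{\mathcal E}\le\|\theta-\theta'\|,\qquad\|\nabla f(\theta)-\nabla f(\theta')\|\le\beta\|\theta-\theta'\| .$$
Let $u_t=\|\mathbf H^t-\mathbf H(\theta_t)\|_{\mathcal E}$. We show by induction that $u_t\le\zeta$ and $\|g_t-\nabla f(\theta_t)\|\le\beta\zeta$. Both errors vanish when $2^J$ divides $t$.

Otherwise, remove the lowest nonzero binary digit of $t$ repeatedly until a multiple of $2^J$ is reached. This gives $t=t_0>t_1>\dots>t_k$, where $t_a-t_{a+1}=2^{i_a}$ and the indices $i_a<J$ are distinct. Then
$$Z_j^t-H_j^tA=\sum_{a<k}\big(H_j^{t_a}-H_j^{t_{a+1}}\big)(S_{i_a}-A).$$
Every update has length $\zeta$, so $\|\mathbf H^{t_a}-\mathbf H^{t_{a+1}}\|_{\mathcal E}\le u_{t_a}+u_{t_{a+1}}+2^{i_a}\zeta$. The accuracies $\delta_i=2^{-i-(J-i)/4}/60$ satisfy $\sum_{i<J}2^i\delta_i\le1/10$. Hence $\Xi\le(u_t+3\zeta)/10$, and Lemma B.1(b) completes the induction.

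**Convergence.** If the algorithm stops, nonexpansiveness of the projection bounds the stationarity measure by $\varepsilon/2+\beta\zeta\le\varepsilon$.

Otherwise $\|\Delta_t\|>\zeta$, so $\theta_{t+1}\in\Theta$ by convexity. The projection inequality gives $\langle g_t,\Delta_t\rangle\le-\beta\|\Delta_t\|^2$. By smoothness,
$$f(\theta_{t+1})\le f(\theta_t)-\frac{\zeta\varepsilon}2+\beta\zeta^2+\frac{\beta\zeta^2}2=f(\theta_t)-\frac{\varepsilon^2}{24\beta}.$$
Since $f\ge0$, there are at most $24\beta f(\theta_0)/\varepsilon^2$ updates.

**Cost.** The matrix $S_i$ has $O(\kappa N4^i2^{(J-i)/2})$ entries and is used in at most $T/2^i$ steps. The matrix $A$ is used in at most $1+T/2^J$ steps. So each aggregation processes
$$E+\frac{TE}{2^J}+O\Big(T\kappa N\sum_{i<J}2^i\,2^{(J-i)/2}\Big)=O\big(E+T\sqrt{\kappa NE}\big)$$
edges over the whole run. ∎
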